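# Tractable Control and Mild Context-Sensitivity: Converse Theorems for Symmetric Programs and for Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact steering of a language model requires the probability that a hidden Markov model (HMM) satisfies a constraint. This is tractable for deterministic finite and pushdown automata, and more generally for unambiguous multiple context-free grammars of bounded fan-out. We prove two converses. They apply to exact numerical programs that may subtract, divide and take logarithms, and whose cost is polynomial in both the length $n$ and the number $|Z|$ of hidden states.

First, if such a program treats the hidden states symmetrically, then the constraint, whatever it is, has a polynomial-size grammar of bounded fan-out with signed weights at each length. The exponent of $|Z|$ in the program's cache determines the kind of grammar: one gives weighted automata and two gives context-free grammars.

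Second, for constraints defined by linear equations over a finite field, symmetry is unnecessary and the grammar is unambiguous. This result uses the recent Euclidean pricing theorem for tensors. It also rules out polynomial-cost programs for a fixed nondeterministic pushdown automaton and a fixed deterministic stack automaton, with no complexity assumption. The converse for all constraints and all programs at once remains open.

## 1 Introduction

A language model can be steered towards a formal language by asking a distilled HMM how likely each continuation is to end in a valid string. Ctrl-G answers this question for deterministic finite automata, with a cache linear in $|Z|$ (Zhang et al., 2024). PASTA-G answers it for deterministic pushdown automata, with a cache quadratic in $|Z|$ (Scribner et al., 2026). Its authors ask how much further exact steering can go, and name nondeterministic pushdown automata, nested stack automata and mildly context-sensitive languages as candidates.

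Hardness results for classes of automata only partly answer this question, because a hard class contains many easy constraints. We ask what must be true of an *individual* constraint if its probability can be computed efficiently under every HMM. The difficulty is cancellation. An efficient program may pass through quantities that correspond to no parse of any string, and subtract them later.

In two settings we show that a grammar can nevertheless be recovered. The relevant parameter is the *order* of the grammar: the number of places where a constituent meets the rest of the string. Bounded order is equivalent to bounded fan-out, the usual formalization of mild context-sensitivity.

* **Every constraint, symmetric programs (Theorem 1).** A constraint has symmetric programs with cache $\mathrm{poly}(n)|Z|^k$ exactly when it has signed grammars of order $k$ and polynomial size. An exponent strictly between $k$ and $k+1$ admits no further constraints. Among symmetric programs, caches of the size used by Ctrl-G and PASTA-G therefore capture exactly the weighted automata and the weighted context-free grammars.
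* **Every program, linear constraints (Theorem 2).** If a system of linear equations on the tokens has programs with cache $\mathrm{poly}(n)|Z|^c$, then it has an unambiguous grammar of order $O(c^2)$ and polynomial size. Linear constraints include checksums and all fixed patterns of copying and reversal.
* **Two of the proposed extensions fail (Corollary 3).** For a fixed union of two deterministic context-free languages, and for a fixed deterministic stack language, a cache of $N|Z|^c$ for all $Z$ forces $N$ to be exponential in $n$ at infinitely many lengths.

Programs and grammars may depend on $n$. All results concern exact real arithmetic. We make no claim about approximation algorithms or algorithms that manipulate the bits of the parameters.

## 2 Prior work

Zhang et al. (2023) steer generation towards a constraint $\alpha$ by sampling from

$$p(x_{t+1}\mid x_{1:t},\alpha)\propto p_{\mathrm{HMM}}(\alpha\mid x_{1:t+1})\cdot p_{\mathrm{LM}}(x_{t+1}\mid x_{1:t}).$$

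The expensive quantity is $p(\alpha,x_{1:t})$ under the HMM. Our upper bounds compute it for every prefix. Our converses assume only that $p(\alpha)$ is computed.

Marzouk and de la Higuera (2022) compute this probability for unambiguous context-free grammars, and Zhang et al. (2025) multiply HMMs with circuits whose scopes are intervals. Multiple context-free grammars let a nonterminal generate several substrings, whose number is its *fan-out* (Seki et al., 1991). Section 4 is the weighted form of their classical intersection with a finite automaton. The contribution of this paper is the opposite direction.

Superpolynomial lower bounds for general arithmetic circuits were announced by Anthropic and OpenAI in November 2026; see Raz (2026). We use OpenAI's Euclidean pricing theorem in the form stated by Zhu and Ren (2026). It is recalled in appendix C, and Theorem 1 does not depend on it.

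## 3 Programs and grammars

### 3.1 Programs

Throughout, $n\ge2$ and the vocabulary is $V=\Sigma\cup\{\mathrm{EOS}\}$. A *constraint* is a set $L\subseteq\Sigma^n$, and $\alpha$ is the event $x_{1:n}\in L$. An HMM on a state set $Z$ has parameters $p(z_1)$, $p(z'\mid z)$ and $p(a\mid z)$. It is *positive* if they are all positive.

A *program* for $L$ and $Z$ is a sequence of steps, each of which is one of the following:

* a real polynomial of degree at most two in the parameters and the earlier steps;
* a univariate real-analytic function, such as $1/u$, $\log u$ or $e^u$, of an earlier step.

At every positive HMM, all steps must be defined and the last must equal $p(\alpha)$. The *cache* is the number of steps. A step can be a long sum, so a matrix product is charged only for its output entries.

A program is *symmetric* if every permutation of $Z$ maps the set of functions computed by its steps to itself. This holds for any program that fills whole tables indexed by hidden states, using contractions and entrywise functions. Ctrl-G and PASTA-G are of this kind.

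An *arithmetic circuit* has binary gates $+,-,\times$ and free affine inputs. Its size is its number of gates.

### 3.2 Grammars

The *cuts* of a set $S\subseteq[n]$ are

$$\partial S=\{i\in[n-1]:\text{exactly one of } i,\ i+1\text{ lies in }S\}.$$

In a *grammar* for length $n$, each nonterminal has a nonempty *scope* $S\subseteq[n]$, and the start symbol has scope $[n]$. A nonterminal with a one-element scope has rules $A\to a$ with $a\in\Sigma$. Every other nonterminal has rules $A\to BB'$, where the scopes of $B$ and $B'$ partition that of $A$. Rules carry real weights of either sign. The weight of a string is the sum, over its derivations, of the product of the rule weights.

The grammar is a grammar *for* $L$ if strings in $L$ have weight one and all others have weight zero. It is *unambiguous* if all rule weights are one and no string has two derivations. Its *size* is its number of rules. Its *order* is the largest $|\partial S|$ over scopes with $|S|\ge2$.

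If every scope is a union of at most $f$ intervals, the grammar is a weighted multiple context-free grammar of fan-out $f$, and its order is at most $2f$. The reverse also holds.

**Lemma 1.** *With polynomial growth in size, a grammar of order at most $2f$ can be converted to fan-out $f$. In particular, order two gives a weighted context-free grammar. Order one gives a weighted automaton.*

*Proof.* For each non-start nonterminal $A$ whose scope contains $n$, introduce a nonterminal $\bar A$ with the complementary scope, which computes the outside weight of $A$. A rule $A\to BB'$ with $n$ in the scope of $B$ becomes $\bar B\to\bar AB'$, with the same weight. If $A$ is the start symbol, $\bar B$ instead receives the rules of $B'$, scaled by that weight. The new start symbol has a rule with right side $\bar AA$ for each $A$ of scope $\{n\}$.

String weights are preserved, and complementary scopes have the same cuts. Every scope now in use, other than $[n]$ and $\{n\}$, omits $n$. A set that omits $n$ and has at most $2f$ cuts consists of at most $f$ intervals. If it has one cut, it is a prefix. ∎

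## 4 Exact inference over grammars of bounded order

Let $X_{i,a}$ be an $m\times m$ matrix for each $i\in[n]$ and $a\in\Sigma$, except that $X_{1,a}$ is a row and $X_{n,a}$ is a column. For $T:\Sigma^n\to\mathbb R$, define

$$\Phi_T^m(X)=\sum_{x\in\Sigma^n}T(x)\,X_{1,x_1}X_{2,x_2}\cdots X_{n,x_n}.\tag{1}$$

We write $\Phi_L^m$ when $T$ is the indicator of $L$. It equals $p(\alpha)$ when $X_{i,a}[z,z']=p(z'\mid z)p(a\mid z')$, with the initial distribution used at $i=1$ and $z'$ summed out at $i=n$. Setting $X_{i,a}=0$ for $i\le t$ and $a\ne x_i$ gives $p(\alpha,x_{1:t})$.

Let $z_i$ be the index shared by the $i$th and $(i+1)$th matrices. For a nonterminal $A$ with scope $S$, let $I_A(z_{\partial S})$ be the weighted sum of $\prod_{i\in S}X_{i,x_i}[z_{i-1},z_i]$ over the strings that $A$ derives and over the indices interior to $S$. Then

$$I_A(z_{\partial S})=\sum_{A\to BB'}\mathrm{weight}(A\to BB')\sum_{z_{\partial S_B\cap\partial S_{B'}}}I_B(z_{\partial S_B})\,I_{B'}(z_{\partial S_{B'}}).\tag{2}$$

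For order $k\ge2$, equation 2 is a symmetric program with cache $O((\text{size}+|\Sigma|)|Z|^k)$. Each cut in a rule belongs to exactly two of its three scopes, so a rule takes $O(|Z|^{\lfloor3k/2\rfloor})$ operations. For $k=1$, Lemma 1 and the forward algorithm give a symmetric program with cache linear in $|Z|$.

## 5 Recovering a grammar from a program

We first remove normalization and parameter sharing from the HMM. We then treat symmetric programs, which are the simpler case, followed by arbitrary programs.

### 5.1 From an HMM to arbitrary matrices

**Lemma 2.** *Let $Z=[n]\times[m]\times V$. There is an affine map $X\mapsto\theta(X)$ into the normalized parameter vectors with the following properties.*

1. *$\theta(0)$ is a positive HMM.*
2. *For every $T$, the homogeneous part of degree $n$ of $\sum_xT(x)p_{\theta(X)}(x)$ is $\Phi_T^m(X)$.*
3. *Permuting the values of an index $z_i$ in $X$ changes $\theta(X)$ by a permutation of $Z$.*

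*Proof.* For $a\in V$, we define a row $\rho_a$ and a square matrix $P_a$, indexed by $[n]\times[m]$ and divided into $n$ blocks per side. Start with all entries equal to $1/|Z|$. For $a\in\Sigma$, add

* $X_{1,a}$ to block 1 of $\rho_a$;
* $X_{i,a}$ to block $(i-1,i)$ of $P_a$, for $1<i<n$;
* $X_{n,a}\mathbf 1^\top/m$ to block $(n-1,n)$ of $P_a$.

Subtract the sum of these additions from $\rho_{\mathrm{EOS}}$ and $P_{\mathrm{EOS}}$.

The $V\times V$ matrix $M=(I+\mathbf 1\mathbf 1^\top)/(|V|+1)$ is positive, doubly stochastic and invertible. Put

$$p(a\mid(u,b))=M[b,a],\qquad p((u',b')\mid(u,b))=\sum_aP_a[u,u']\,M^{-1}[a,b'],$$

and obtain the initial distribution from $\rho$ in the same way. These parameters are normalized. At $X=0$, the initial and transition distributions are uniform.

Summing over the second coordinates of the states gives $p(x)=\rho_{x_1}P_{x_2}\cdots P_{x_n}\mathbf 1$. A term of degree $n$ uses the added part of every factor, so it visits the blocks in order. This proves property 2. For property 3, permute the states in block $i$. ∎

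**Lemma 3.** *Let $Z$ be as in Lemma 2. Suppose a program with cache $N$ is defined and equals $\sum_xT(x)p(x)$ on some nonempty open set of HMMs. Then $\Phi_T^m$ has an arithmetic circuit of size $O(n^5(N+|Z|^2)^3)$.*

*Proof.* We use the truncation argument of Strassen (1973). Expand every step as a power series around a point of the open set, and compute its homogeneous parts up to degree $2n$. Each product costs $O(n^2)$ gates and each analytic step costs $O(n^3)$. The output is a polynomial of degree at most $2n$, so the resulting circuit is correct on all normalized parameter vectors. Substitute $\theta(X)$ and extract the part of degree $n$, which multiplies the size by $O(n^2)$. ∎

### 5.2 Symmetric programs

**Theorem 1.** *Fix an integer $k\ge1$ and $0<\varepsilon\le1$. For any family of constraints $L_n\subseteq\Sigma_n^n$ with $|\Sigma_n|\le\mathrm{poly}(n)$, the following are equivalent.*

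1. *For all $n$ and $Z$, there is a symmetric program with cache $\mathrm{poly}(n)|Z|^{k+1-\varepsilon}$.*
2. *For all $n$, there is a grammar for $L_n$ of order at most $k$ and size $\mathrm{poly}(n)$.*
3. *For all $n$ and $Z$, there is a symmetric program with cache $\mathrm{poly}(n)|Z|^k$.*

*Proof.* Section 4 shows that 2 implies 3, and clearly 3 implies 1. Assume 1. Since $|Z|=nm|V|$ in Lemma 2, we can choose $6\le m\le\mathrm{poly}(n)$ so that the cache $N$ satisfies

$$N<(m-1)^{k+1}.\tag{3}$$

*Substitution.* Let $v=(e_1-e_2)/\sqrt2\in\mathbb R^m$. For scalar variables $\xi_{i,a}$, run the program on $\theta(X)$ with

$$X_{1,a}=\xi_{1,a}v^\top,\qquad X_{i,a}=\xi_{i,a}vv^\top\quad(1<i<n),\qquad X_{n,a}=\xi_{n,a}v.$$

Any function $g$ that is analytic near $\theta(0)$ becomes a power series in $\xi$. For $S\subseteq[n]$ and $x\in\Sigma^S$, let $g_S(x)$ be its coefficient of $\prod_{i\in S}\xi_{i,x_i}$. By Lemma 2, $g_{[n]}$ is the indicator of $L_n$ when $g$ is the output.

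*Coefficients with many cuts vanish.* Let $G=\mathrm{Alt}(m)^{n-1}$, whose $i$th factor permutes the values of $z_i$. We claim that if $g$ has at most $N$ distinct images under $G$, then $g_S=0$ whenever $|\partial S|>k$.

Let $U$ be the complex span of these images. Suppose $g_S(x)\ne0$, so that $\varphi:h\mapsto h_S(x)$ is a nonzero element of $U^*$. Let $\tau_i$ be the permutation $(1\,2)(3\,4)$ in the $i$th factor of $G$. It negates $v$, so it negates all variables $\xi_{i,a}$ and $\xi_{i+1,a}$ and fixes the others. Therefore

$$\tau_i\varphi=-\varphi\qquad\text{for every } i\in\partial S.$$

Decompose $U^*$ into irreducible representations of $G$, and choose one in which $\varphi$ has a nonzero component. It has the form $R_1\otimes\cdots\otimes R_{n-1}$, with $R_i$ nontrivial for every $i\in\partial S$. For $m\ge6$, nontrivial irreducible complex representations of $\mathrm{Alt}(m)$ have dimension at least $m-1$ (James and Kerber, 1981). Hence $N\ge(m-1)^{|\partial S|}$, and equation 3 proves the claim.

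*The grammar.* By symmetry, the claim applies to every step $u$. It therefore also applies to each power $(u-u_\emptyset)^j$ with $1\le j\le n$, since a power has no more images than $u$. Insert these powers into the program after $u$. On monomials of degree at most $n$, every analytic step is now a linear combination of earlier functions and a constant.

Create a nonterminal $(g,S)$ for every parameter, step or power $g$, and every nonempty $S$ with $|S|=1$ or $|\partial S|\le k$. We give it rules under which it derives $x$ with weight $g_S(x)$. For $|S|=1$, use these weights directly. Parameters are affine in $\xi$, so they have no coefficients with $|S|\ge2$. For the other functions, use linearity and

$$(hh')_S=\sum_{S=S_1\sqcup S_2}h_{S_1}h'_{S_2}.$$

A term with $S_1$ and $S_2$ both nonempty either vanishes or is a binary rule between existing nonterminals. A term with an empty part is a scalar multiple of an earlier nonterminal with scope $S$, and we substitute the rules of that nonterminal. Equal rules are merged by adding their weights.

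There are $O(n^k)$ scopes, so the number of nonterminals is polynomial. The number of binary rules is at most its cube. The start symbol is the output with scope $[n]$. ∎

### 5.3 Arbitrary programs and linear constraints

Now let $\Sigma$ be a finite field with $f$ elements. A constraint is *linear* if it is a nonempty affine subspace of $\Sigma^n$.

**Theorem 2.** *For every $c\ge2$ there is a $K$ with the following property. Let $L\subseteq\Sigma^n$ be linear, and let $N\ge1$. Suppose that for every $Z$, some program with cache at most $N|Z|^c$ computes $p(\alpha)$. Then $L$ has an unambiguous grammar of order $O(c^2)$ and size at most $(nNf)^K$.*

*The conclusion also holds if each program works only on some nonempty open set of HMMs, and if each valid string is counted with an arbitrary fixed nonzero weight.*

The last sentence covers programs that branch on finitely many sign tests, since they follow a single branch on some open set. Together with section 4, the theorem characterizes the linear constraints that have programs of polynomial cache.

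Translating the tokens at each position only renames the variables in equation 1. We may therefore assume that $L$ is a subspace $C$. Let $r(S)$ be the dimension of the projection of $C$ to $S$. Let $\nu(S)=\dim C-r(S^c)$ be the dimension of the space of codewords supported in $S$. Put

$$\lambda(S)=r(S)-\nu(S).$$

The function $\lambda$ is nonnegative, submodular and invariant under complementation. A *tree* is a recursive bipartition of $[n]$ into singletons.

**Proposition 4.** *For every $c\ge1$ there is a $K$ with the following property. Suppose that $T$ has support $C$, that $N\ge1$, and that $\Phi_T^m$ has a circuit of size at most $Nm^c$ for every $m$. Then there is a tree in which every set $S$ satisfies $|\partial S|=O(c^2)$ and $f^{\lambda(S)}\le(nNf)^K$.*

The proof has three parts. If there is no such tree, a constant number of positions are hard to separate. The matrices can then concentrate a large code onto those positions. Finally, that code requires large circuits.

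Given $s$ distinct positions called *terminals*, let $\tau(S)$ be the number of terminals in $S$, and let $\beta(S)=\min(\tau(S),s-\tau(S))$.

**Lemma 5** (appendix A). *For positive integers $s$ and $u$, at least one of the following holds.*

1. *There is a tree in which every set satisfies $\lambda(S)+u|\partial S|<3u(s+1)$.*
2. *There are $s$ terminals such that*

$$\lambda(S)+2u|\partial S|\ge u\beta(S)\qquad\text{for all }S\subseteq[n].\tag{4}$$

For each even $s\ge4$, fix a cubic graph $\Gamma$ on $s$ vertices in which every vertex set of size between $s/3$ and $2s/3$ has at least $\gamma s$ outgoing edges. Such graphs exist with an absolute constant $\gamma>0$ (Bollobás, 1988). The graph has $E=3s/2$ edges. A *transversal* chooses one of the two halves of each edge.

Consider words $t$ that put one of $q$ symbols on each half-edge, and write $t_v$ for the three symbols at vertex $v$. A *$(q,\eta)$-code polynomial* is a polynomial

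$$\sum_{t\in C'}\omega_t\prod_{v}Y_{v,t_v},\qquad\omega_t\in\mathbb R\setminus\{0\},$$

where $|C'|\ge q^{E-\eta}$ and restriction to each transversal is injective on $C'$.

**Lemma 6** (appendix B). *Let $0<\eta\le1$, let $w$ and $\eta w$ be positive integers, and suppose $q=f^w$ satisfies $q^\eta>5n2^E$. Suppose $s$ terminals satisfy equation 4 with $u=2^{s+1}w$. If $T$ has support $C$ and $m=q^{12}$, then an affine substitution turns $\Phi_T^m$ into a $(q,\eta)$-code polynomial.*

**Lemma 7** (appendix C). *For every even $s\ge4$, there are $\eta>0$ and $q_0$ such that, for $q\ge q_0$, every circuit for a $(q,\eta)$-code polynomial has size greater than $q^{\sqrt{\gamma s}/2}$.*

*Proof of Proposition 4.* Choose an even $s=O(c^2)$ with $s\ge4$ and $\sqrt{\gamma s}/2\ge12c+1$. Take $\eta$ and $q_0$ from Lemma 7, decreasing $\eta$ so that $1/\eta$ is an integer. Let $w$ be the least positive multiple of $1/\eta$ for which $q=f^w$ satisfies $q\ge\max(q_0,N)$ and $q^\eta>5n2^E$. Then $q\le(nNf)^{O_c(1)}$.

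Apply Lemma 5 with $u=2^{s+1}w$. In its second case, Lemma 6 gives a code polynomial with a circuit of size at most $Nq^{12c}\le q^{12c+1}$, contradicting Lemma 7. So the first case holds. Every set in its tree has fewer than $3(s+1)$ cuts and satisfies $f^{\lambda(S)}\le q^{3(s+1)2^{s+1}}$. ∎

*Proof of Theorem 2.* Let $T$ give the weights of the valid strings. Lemma 3 gives circuits of size $(nNf)^{O(c)}m^{3c}$ for $\Phi_T^m$, so Proposition 4 supplies a tree.

For a set $S$ in the tree, let $C_S$ be the projection of $C$ to $S$. Let $C^S\subseteq C_S$ consist of the codewords supported in $S$. Use the $f^{\lambda(S)}$ cosets of $C^S$ in $C_S$ as the nonterminals of scope $S$. At a leaf, include $A\to a$ for every $a\in A$. At a node $S=S_1\sqcup S_2$, include $A\to BB'$ whenever $B\times B'\subseteq A$.

Since $C^{S_1}\times C^{S_2}\subseteq C^S$, a product $B\times B'$ that meets $A$ is contained in $A$. By induction, each nonterminal derives precisely its own elements, once each. The only coset at the root is $C$. The grammar has $O(n(f+\max_Sf^{2\lambda(S)}))$ rules. ∎

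## 6 Nondeterministic pushdown automata and stack automata

Consider strings $y_1\#y_2\#\cdots\#y_r$ with any number of binary blocks. Let $K_1$ require $y_{j+1}$ to be the reverse of $y_j$ for every odd $j<r$. Let $K_2$ require the same for every even $j<r$.

Both languages are deterministic context-free, so a nondeterministic pushdown automaton accepts $K_1\cup K_2$. A deterministic stack automaton accepts $K_1\cap K_2$: it pushes $y_1$ and then reads its stack alternately downwards and upwards. Stack automata are a special case of nested stack automata.

**Corollary 3.** *For every $c\ge2$, there are $\delta>0$ and infinitely many $n$ with the following property. If the length-$n$ strings of $K_1\cup K_2$, or those of $K_1\cap K_2$, have programs with cache at most $N|Z|^c$ for every $Z$, then $N\ge2^{\delta n}$.*

*Proof.* Take $r$ blocks of length $\ell\ge2$, and apply Lemma 3. At the separator positions, substitute the identity matrix for $\#$ and zero for the other tokens. At all other positions, substitute zero for $\#$.

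For $K_1\cap K_2$, this gives circuits of size $(nN)^{O(c)}m^{3c}$ for $\Phi_C^m$, where $C\subseteq\mathbb F_2^{r\ell}$ consists of the words $y\,y^Ry\cdots$. The restricted languages $K_1$ and $K_2$ have grammars of order two and size $O(n)$. Inclusion–exclusion and equation 2 therefore give the same bound starting from $K_1\cup K_2$.

Fix $r$ larger than the bound on cuts in Proposition 4. Every set in the resulting tree leaves some block uncut. Take a minimal set in the tree that contains a whole block. Neither of its two children contains a whole block, so each child misses some block entirely.

For each bit of $y$, consider its $r$ copies. One of the children contains a copy, and that child does not contain them all. For this code, $\lambda(S)$ is the number of bits whose copies are split by $S$. One child therefore has $\lambda\ge\ell/2$. Proposition 4 gives $2^{\ell/2}\le(2nN)^{O_c(1)}$, and we let $\ell$ grow. ∎

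## 7 Related work

The closest result to Theorem 1 is that of Dawar, Pago and Seppelt (2026), which builds on the symmetric circuits of Dawar and Wilsenach (2020). They characterize polynomial *orbit size* by the treewidth of homomorphism patterns. In equation 1 every pattern is a path, so treewidth cannot distinguish one constraint from another. Theorem 1 instead characterizes total size, and identifies the exact exponent of $|Z|$. Komarath et al. (2022) obtain treewidth characterizations for monotone circuits, which cannot cancel.

Zhu and Ren (2026) prove general circuit lower bounds for codes in which any half of the coordinates determines the rest. Lemma 7 is a variant of their theorem that tolerates a loss in code size. It follows their strategy and OpenAI's, and the lower bound in appendix C.2 is of the same kind as their entropy bound and OpenAI's formula for group codes. What Theorem 2 adds is that *every* linear constraint without a small grammar of bounded order yields such a code.

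The other ingredients of Theorem 2 also have precedents. Appendix A adapts the branch-width argument of Oum and Seymour (2006). Appendix B resembles the random coding argument of Avestimehr et al. (2011). The coset grammar is the standard tree realization of a code (Kashyap, 2009).

Amarilli et al. (2025) show that unions of two unambiguous context-free languages can be #P-hard even under a fully factorized model. Corollary 3 uses growing HMMs and an algebraic model, but needs no complexity assumption. Sun and Meel (2026) study approximate HMM steering for nondeterministic finite automata, which lies outside our exact setting.

## 8 Future areas of research

The main remaining question is whether every constraint with programs of polynomial cache has signed grammars of bounded order and polynomial size. We have not proved this. A counterexample would have to be nonlinear, and every efficient program for it would have to break the symmetry between hidden states.

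Two quantitative questions also remain. The order $O(c^2)$ in Theorem 2 might be reducible to $O(c)$. Its size exponent $K$ grows rapidly with $c$ in our proof, and a much smaller exponent would be needed for practical compilation.

## A Proof that a code has a narrow tree or inseparable terminals

We prove Lemma 5. Let $\kappa(S)=\lambda(S)+u|\partial S|$. This function is submodular and invariant under complementation, with $\kappa(\emptyset)=0$ and $\kappa(\{i\})\le3u$. The first two properties give

$$\kappa(A)+\kappa(S)\ge\kappa(A\setminus S)+\kappa(S\setminus A).\tag{5}$$

Starting from $[n]$, we split sets while maintaining $\kappa<3u(s+1)$. Consider a current set $A$ with at least two elements. If $\kappa(A)<3us$, split off any singleton. This preserves the bound.

Otherwise, for $X\subseteq A^c$ define

$$\rho(X)=\min\{\kappa(Y):X\subseteq Y\subseteq A^c\}.$$

This function is monotone. It is also submodular, as one sees by taking the union and intersection of two minimizers. Add the elements of $A^c$ one at a time, and let $\omega_i$ be the increase in $\rho$ when $i$ is added. Set $\omega_i=0$ on $A$, and write $\omega(X)=\sum_{i\in X}\omega_i$. Submodularity gives

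$$\omega(X)\le\rho(X)\le\kappa(X)\quad(X\subseteq A^c),\qquad\omega([n])=\kappa(A),\qquad0\le\omega_i\le3u.$$

**Case 1: some $S$ has $\kappa(S)<\min(\omega(S),\omega(S^c))$.** Then $\kappa(S\setminus A)\ge\omega(S)>\kappa(S)$, so equation 5 gives $\kappa(A\setminus S)<\kappa(A)$. The same argument for $S^c$ gives $\kappa(A\cap S)<\kappa(A)$. Neither part equals $A$, so both are nonempty. We split $A$ into these two parts.

**Case 2: there is no such $S$.** Put $\Delta=\kappa(A)/s\ge3u$. For $j=1,\ldots,s$, let the $j$th terminal be the first position at which the prefix sum of $\omega$ reaches $j\Delta$. The terminals are distinct because $\omega_i\le\Delta$.

On every prefix, $\omega$ and $\Delta\tau$ differ by less than $\Delta$, and they agree on $[n]$. Hence $|\omega(S)-\Delta\tau(S)|\le\Delta|\partial S|$ for every $S$. It follows that

$$\kappa(S)\ge\min(\omega(S),\omega(S^c))\ge\Delta(\beta(S)-|\partial S|).$$

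Since $\kappa\ge0$ and $\Delta\ge u$, we get $\kappa(S)\ge u(\beta(S)-|\partial S|)$, which is equation 4.

If case 2 never occurs, the splitting ends with the required tree. ∎

## B Derivation of a code polynomial from the terminals

We prove Lemma 6 by imposing random linear equations at each position. The first task is to decide how many equations each position receives.

### B.1 Distributing the dimension of the code

An *information set* is a set of positions onto which $C$ projects bijectively. Let $P$ be the convex hull of the indicator vectors of these sets. Every $b\in P$ is nonnegative and satisfies $b([n])=\dim C$. It also satisfies $b(D)\ge\nu(D)$ for every $D$, because a codeword supported in $D$ is determined by its entries on the part of an information set that lies in $D$.

We claim that some $b\in P$ satisfies

$$b(D)-\nu(D)\ge2w(\beta(D)-2|\partial D|)\qquad\text{for all }D\subseteq[n].\tag{6}$$

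Fix a subset $R$ of the terminals. Let $\mathcal D_R$ consist of the sets whose terminals are exactly $R$. By the minimax theorem,

$$\max_{b\in P}\min_{D\in\mathcal D_R}\big[b(D)-\nu(D)+2u|\partial D|\big]=\min_\mu\max_{b\in P}\mathbb E_{D\sim\mu}\big[b(D)-\nu(D)+2u|\partial D|\big],$$

where $\mu$ ranges over distributions on $\mathcal D_R$.

Replace $\mu$ by the distribution of the set $\{i:\Pr_\mu(i\in D)>\vartheta\}$, with $\vartheta$ uniform in $(0,1)$. These sets form a chain in $\mathcal D_R$. The replacement preserves $\mathbb E\,b(D)$, and it does not increase the expectation of any submodular function (Lovász, 1983). In particular, this applies to $-\nu(D)+2u|\partial D|$.

By extending bases along the chain, we obtain an information set that meets each $D$ in the chain in $r(D)$ positions. For its indicator, the bracket equals $\lambda(D)+2u|\partial D|$, which is at least $u\beta(R)$ by equation 4.

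Hence some $b^R\in P$ satisfies $b^R(D)-\nu(D)\ge u(\beta(D)-2|\partial D|)$ throughout $\mathcal D_R$. On all other sets, $b^R(D)-\nu(D)\ge0$. Since $u=2^{s+1}w$, the average of the $2^s$ vectors $b^R$ satisfies equation 6.

### B.2 The random system

Identify the terminals with the vertices of $\Gamma$. The unknowns are

$$x\in C,\qquad z_1,\ldots,z_{n-1}\in\Sigma^{12w},\qquad t_h\in\Sigma^w\ \text{ for each half-edge }h.$$

The *local tuple* at position $i$ consists of $x_i$, those of $z_{i-1}$ and $z_i$ that exist, and the three symbols $t_h$ at $i$ if $i$ is a terminal. Let $d_i=1$ for $i\in\{1,n\}$ and $d_i=2$ otherwise. Put

$$k_i^*=b_i+6wd_i+\tfrac32w\,[i\text{ is a terminal}]+\eta w\,[i=1].$$

These numbers sum to the integer $\dim C+12w(n-1)+(E+\eta)w$. Round their prefix sums down to obtain nonnegative integers $k_i$ with the same total. Then $|k(D)-k^*(D)|\le|\partial D|$ for every $D$.

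At each position $i$, impose $k_i$ independent, uniformly random homogeneous linear equations on the local tuple. Counting unknowns and equations shows that the solution space has dimension at least $(E-\eta)w$.

Fix a transversal, and consider a nonzero assignment that vanishes on it. Let $D\ne\emptyset$ be the set of positions whose local tuple is nonzero. The assignment is a solution with probability $f^{-k(D)}$.

We count the assignments that give a particular $D$. The word $x$ is supported in $D$. The vector $z_i$ vanishes unless both $i$ and $i+1$ lie in $D$; let $e(D)$ be the number of such pairs. Each edge of $\Gamma$ that touches a terminal in $D$ has at most one nonzero symbol, and the other edges have none. At most $\frac32(\tau(D)+\beta(D))$ edges touch those terminals. The number of assignments is therefore at most $f^{a(D)}$, where

$$a(D)=\nu(D)+12w\,e(D)+\tfrac32w(\tau(D)+\beta(D)).$$

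Using $\sum_{i\in D}d_i=2e(D)+|\partial D|$ and then equation 6,

$$\begin{aligned}k(D)-a(D)&\ge b(D)-\nu(D)+(6w-1)|\partial D|-\tfrac32w\beta(D)+\eta w[1\in D]\\&\ge w|\partial D|+\eta w[1\in D].\end{aligned}$$

The only nonempty set without cuts is $[n]$, and at most $2n^j$ sets have $j$ cuts. Sum over $D$ and over the $2^E$ transversals. The expected number of nonzero solutions that vanish on some transversal is at most

$$2^E\Big(q^{-\eta}+2\sum_{j\ge1}(n/q)^j\Big)\le2^E(q^{-\eta}+4n/q)<1.$$

Fix a system with no such solution. By linearity, every transversal then determines the entire solution. The set $C'$ of words $t$ that occur in solutions has at least $q^{E-\eta}$ elements, and each occurs in exactly one solution.

### B.3 The substitution

Index the matrices by $\Sigma^{12w}$, which has $m=q^{12}$ elements. At a position that is not a terminal, set $X_{i,a}[z,z']$ to one if $(z,a,z')$ satisfies the local equations, and to zero otherwise. At a terminal $v$, set it to the sum of $Y_{v,t_v}$ over those $t_v$ for which $(z,a,z',t_v)$ satisfies them.

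Equation 1 becomes the sum of $T(x)\prod_vY_{v,t_v}$ over all solutions. This is a $(q,\eta)$-code polynomial. ∎

## C Proof that code polynomials require large circuits

### C.1 Results used

Logarithms have base two. For a finite set $A$ in Euclidean space, let $W(A)=\sqrt{2\pi}\,\mathbb E\max_{a\in A}\langle g,a\rangle$, where $g$ is a standard Gaussian vector. For two points, $W$ is their distance. A *placement* assigns a point to each index of a tensor. A *diagonal of size $q$* is a tensor $\sum_{j=1}^qe_j\otimes\cdots\otimes e_j$.

**Euclidean pricing theorem** (OpenAI; see Zhu and Ren, 2026, section 2.2, Theorem 2.1 and Lemma 2.2). *For every prime $p$ and every finite-dimensional Euclidean space, there is a nonnegative price $H(T;y)$ for tensors $T$ over $\mathbb F_p$ and placements $y$, with these properties.*

1. *Prices of nonzero tensors add under tensor products.*
2. *Applying one linear map to the grouped indices at each point does not increase the price.*
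3. *A diagonal of size $q$ on a set of points $A$ costs $W(A)\log q$.*
4. *A sum of $M$ tensors with a common placement in $A$ costs at most the largest of their prices plus $W(A)\log M$.*
5. *For fixed $T$, the price is jointly convex in the placement.*

**Balanced decomposition** (Zhu and Ren, 2026, Lemma 3.1). *Suppose a circuit of size $R$ computes a polynomial that is linear in each of $s\ge4$ blocks of variables. Then its coefficient tensor is $\sum_UT_U$, over sets of blocks with $s/3<|U|\le2s/3$, where $T_U$ has rank at most $R$ as a matrix between $U$ and its complement.*

To prove Lemma 7, put $a=\sqrt{\gamma s}$. Suppose a $(q,\eta)$-code polynomial has a circuit of size $R\le q^{a/2}$, and take a balanced decomposition of its tensor $T$.

The entries of the rank factorizations and the numbers $\omega_t^{\pm1}$ generate a finitely generated subring of $\mathbb R$. This ring maps homomorphically to some $\mathbb F_p$: map it into a number field by the Nullstellensatz, then reduce at a prime of degree one that avoids the denominators. The weights remain nonzero. We may therefore work over $\mathbb F_p$. None of the constants below depends on $p$.

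Regard $T$ as having one index for each half-edge. In $\mathbb R^E$, place the two halves of edge $j$ at $e_j$ and $-e_j$. Call this placement $y$.

### C.2 The code is expensive

Identify the transversals with the vertices $\sigma$ of the cube $Q=\{\pm1\}^E$. Note that $W(Q)=2E$. Form a tensor $M$ with an index $(j,\sigma)$ for every edge $j$ and every $\sigma$. This index holds a copy of the symbol on the half of edge $j$ selected by $\sigma$. We compare three kinds of placement.

First, let $y'$ put $(j,\sigma)$ at $\sigma_je_j$. Copying a symbol at its own point is a linear map, so $H(M;y')\le H(T;y)$.

Second, let $z$ put $(j,\sigma)$ at $\sigma$. Every vertex then holds a transversal, which determines the codeword. After relabelling and dividing out the weights, $M$ is a diagonal of size $|C'|$. Hence

$$H(M;z)\ge2E(E-\eta)\log q.$$

Third, fix a small $\epsilon>0$ and a vertex $\sigma$. Obtain $z^\sigma$ from $z$ by moving each index $(j,\sigma)$ through the vector $-2^E\epsilon(\sigma_je_j-\sigma)$. Let $Q_j$ be the cube with the vertex $\sigma$ moved through that vector.

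Take $E$ independent diagonals of size $q$, the $j$th on $Q_j$. Each vertex $\sigma'\ne\sigma$ sees all $E$ labels. It can read them as the $\sigma$-transversal of a codeword and replace them by the $\sigma'$-transversal, returning zero if there is no such codeword. One of these vertices also multiplies by the weight of the codeword. This produces $M$, so

$$H(M;z^\sigma)\le\sum_jW(Q_j)\log q.$$

The maximizer of $\langle g,\cdot\rangle$ on $Q$ is almost surely unique. By dominated convergence, moving $\sigma$ through a vector $h$ changes $W(Q)$ by

$$\sqrt{2\pi}\,\mathbb E\big[\langle g,h\rangle\,[\operatorname{sign}g=\sigma]\big]+o(\|h\|)=2^{1-E}\langle\sigma,h\rangle+o(\|h\|).$$

Thus $W(Q_j)=2E+2\epsilon(E-1)+o(\epsilon)$, where the error depends only on $E$ and $\epsilon$.

The placements satisfy $(1+\epsilon)z=\epsilon y'+2^{-E}\sum_\sigma z^\sigma$. Convexity therefore gives

$$(1+\epsilon)\,2E(E-\eta)\le\epsilon\frac{H(T;y)}{\log q}+2E^2+2\epsilon E(E-1)+o(\epsilon).$$

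After rearranging, $H(T;y)/\log q\ge2E-2E\eta(1+\epsilon)/\epsilon-o(1)$. Choose first $\epsilon$ and then $\eta$ sufficiently small, depending only on $s$. We obtain

$$H(T;y)\ge(2E-\gamma/48)\log q.\tag{7}$$

### C.3 A small circuit makes it cheap

Fix a term $T_U$. Let $v$ be the sum of the points $y_h$ over the half-edges at vertices in $U$. Edges inside $U$ cancel, and outgoing edges contribute orthogonal unit vectors. Hence $\|v\|\ge a$. Put $\delta=a/(4E)$ and $x=\delta v/\|v\|$.

Take the following two-point diagonals:

* one of size $q$ from $x$ to each half-edge at a vertex in $U$;
* one of size $q$ from the origin to each other half-edge;
* one of size $R$ from $x$ to the origin.

Contracting with the two factors of $T_U$, at $x$ and at the origin, produces $T_U$. For a unit vector $y_h$, we have $\|y_h-x\|\le1-\langle y_h,x\rangle+\delta^2/2$. Therefore

$$H(T_U;y)\le(2E-\delta a+E\delta^2)\log q+\delta\log R\le\Big(2E-\frac{a^2}{16E}\Big)\log q=(2E-\gamma/24)\log q.$$

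There are at most $2^s$ terms, so

$$H(T;y)\le(2E-\gamma/24)\log q+s\,W(\{\pm e_1,\ldots,\pm e_E\}).$$

The last term depends only on $s$. For all sufficiently large $q$, this contradicts equation 7, which proves Lemma 7. ∎
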